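\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\reg}{\mathrm{Regret}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[2]{\langle#1,#2\rangle}

\title{\textbf{Unconstrained Dynamic Regret via One Interpolation Inequality}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit Online Convex Optimization on an unbounded domain, against a comparator that moves over time. Zhang, Cutkosky and Paschalidis \cite{ZCP23} showed that their Haar wavelet algorithm adapts to the comparator's average and variability, together with either its path length or its number of switches. The two bounds have separate proofs, each given for a dyadic horizon and then extended to an unknown one.

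This paper derives both bounds, for the same algorithm, from one elementary inequality: the $L_1$ norm of a sequence's Haar coefficients is at most a constant times the geometric mean of its norm sum and its total variation. The inequality covers all restarts of the algorithm at once, and both regret bounds follow from it by the triangle inequality. The wavelet analysis takes about a page and loses no logarithmic factor.
\end{abstract}

\section{Introduction}

A sequential decision maker often knows neither how large the right decision is nor how quickly it changes. The correction needed by a demand forecast, for instance, may drift for months and then jump far outside its usual range. \emph{Online Convex Optimization} (OCO) on $\R^d$ models both difficulties. A constant $G>0$ is known, and round $t$ has two steps.
\begin{enumerate}
\item The learner chooses $x_t\in\R^d$.
\item The environment, having seen $x_t$, chooses a convex $G$-Lipschitz function $l_t:\R^d\to\R$. The learner pays $l_t(x_t)$ and observes a subgradient $g_t\in\partial l_t(x_t)$.
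\end{enumerate}
The horizon $T$ is unknown. Performance against a comparator sequence $u_1,\ldots,u_T\in\R^d$ is measured by the \emph{unconstrained dynamic regret}
\begin{equation*}
\reg_T(u_{1:T}):=\sup_{\text{environments}}\ \sum_{t=1}^T\big[l_t(x_t)-l_t(u_t)\big].
\end{equation*}

Any finite bound on this quantity must depend on the comparator. With $\bar u:=T^{-1}\sum_{t=1}^Tu_t$, the relevant statistics are
\begin{align*}
M&:=\max_{t\le T}\norm{u_t}, & P&:=\sum_{t<T}\norm{u_{t+1}-u_t}, & K&:=\#\{t<T:u_{t+1}\neq u_t\},\\
S&:=\sum_{t\le T}\norm{u_t}, & \bar S&:=\sum_{t\le T}\norm{u_t-\bar u}, & \bar E&:=\sum_{t\le T}\norm{u_t-\bar u}^2.
\end{align*}
Jacobsen and Cutkosky \cite{JC22} obtained regret $\tilde O(\sqrt{(M+P)S})$ by mirror descent. Zhang, Cutkosky and Paschalidis \cite{ZCP23} then proposed \emph{Haar Online Linear Regression} (Haar OLR), which learns each Haar coefficient of the comparator with a static algorithm. Their main quantitative results \cite[Theorems~2 and~3]{ZCP23} state that
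\begin{equation}\label{eq:target}
\reg_T(u_{1:T})\le\tilde O\Big(\norm{\bar u}\sqrt T+\min\Big\{\sqrt{K\bar E},\sqrt{P\bar S}\Big\}\Big).
\end{equation}

The reduction from regret to Haar coefficients is short. Most of their proof goes into bounding those coefficients by the statistics above, and into carrying the bounds through the restarts of the algorithm \cite[Appendix~D]{ZCP23}. Our aim is to replace that part with a single estimate.

\subsection{Contribution}

We prove Eq.~\eqref{eq:target} for the unchanged anytime algorithm, for every horizon, dimension and comparator. Two observations shorten the proof; Table~\ref{table:comparison} lists what they replace.
\begin{enumerate}
\item The restarted algorithm uses one fixed dictionary on the half-line. If we group its features by \emph{length}, across all restarts, then the coefficients in each group have two immediate bounds. A geometric series combines them into
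\begin{equation*}
L_1\text{ norm of the coefficients}\ \le\ 14\sqrt{\text{norm sum}\times\text{total variation}}.
\end{equation*}
\item The left side is a norm, so we may split the comparator before applying the inequality. The average gives $\norm{\bar u}\sqrt T$. The remainder gives $\sqrt{P\bar S}$ if kept whole, and $\sqrt{K\bar E}$ if cut at its switches.
\end{enumerate}

\begin{table}[ht]
\centering
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|p{0.19\textwidth}|p{0.42\textwidth}|p{0.28\textwidth}|}
\hline
\textbf{Task} & \textbf{Proof in \cite{ZCP23}} & \textbf{This paper}\\
\hline\hline
Path length bound & Detail sequences, three lemmas on their statistics, and a local averaging lemma & Lemma~\ref{lemma:key}\\
\hline
Switching bound & A separate sparsity argument & Lemma~\ref{lemma:key} on each piece\\
\hline
Unknown horizon & For each bound, a comparison of block statistics with global ones, then padding & Already covered by Lemma~\ref{lemma:key}\\
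\hline
Factor lost on the coefficients & $\log T$ (path length), $\sqrt{\log T}$ (switching) & An absolute constant\\
\hline
\end{tabular}
\caption{Two analyses of the same algorithm.\label{table:comparison}}
\end{table}

The only result we import is the static regret bound of \textsc{FreeGrad} \cite{MK20}, the subroutine that \cite{ZCP23} also uses as a black box. It can be avoided by substituting the elementary subroutine analyzed in Appendix~\ref{section:elementary}.

\subsection{Related work}

\paragraph{Unconstrained dynamic regret} The algorithm, the three theorems reproved here and the reduction in Section~\ref{section:general} are due to \cite{ZCP23}. The reduction builds on the idea of adding the predictions of several learners \cite{Cut19}. We know of no other proof of Eq.~\eqref{eq:target} for Haar OLR. Later reductions to static regret use weighted Euclidean norms \cite{JO24} or kernels \cite{JROC25}. The Haar instance of \cite{JO24} yields a path length bound with $T\max_{s,t}\norm{u_s-u_t}$ in place of $\bar S$. The rate $\norm{\bar u}\sqrt T+\sqrt{P\bar S}$ can also be reached by adding a static learner to the algorithm of \cite{JC22}, since $\max_t\norm{u_t-\bar u}\le P$. That route concerns a different algorithm and rests on the full dynamic analysis of \cite{JC22}.

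\paragraph{Switching regret and path length} On bounded domains, path length bounds can be deduced from interval or switching guarantees by representing the comparator through piecewise constant sequences. This was done on the simplex in \cite{LS15}, and recently on general domains in \cite{WYY26,WZZ26}. Those bounds scale with the size of the domain. We also decompose the comparator, but in the opposite direction: the switching bound follows from the path length inequality. Our intermediate sum over constant pieces is an unconstrained analogue of the bound in \cite{PHMH24}.

\paragraph{Wavelet approximation} Lemma~\ref{lemma:key} is a discrete, vector-valued form of the classical interpolation inequality that bounds the Besov seminorm $B^{1/2}_{1,1}$ by the $L_1$ norm and the total variation. Taking the better of two estimates at each scale is a standard technique \cite{BL76}; see \cite{CDDD03} for much finer results on bounded variation. Besov regularity has also been combined with parameter-free learning of wavelet coefficients in online regression \cite{LGW25}. We claim no novelty for the technique. Our contribution is to show that this one inequality, stated for the restarted dictionary, gives every term of Eq.~\eqref{eq:target}.

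\subsection{Notation}

We write $\norm{\cdot}$ for the Euclidean norm of a vector and the operator norm of a matrix. The integer interval $\{a,\ldots,b\}$ is $[a:b]$, and $\one_J$ is the indicator sequence of $J$. Logarithms are natural unless marked, and $\log_+x:=\log\max\{1,x\}$. As in \cite{ZCP23}, $\tilde O$ hides $G$ and logarithmic terms, both multiplicative and additive. Our theorems display them.

\section{The general reduction}\label{section:general}

This section recalls how \cite{ZCP23} reduces dynamic regret to a sum of static regrets. We include the argument, with constants, to keep the paper self-contained. Proofs are in Appendix~\ref{section:detail_general}.

\subsection{Setting}

A \emph{feature} is a sequence $h=(h_t)_{t\ge1}$ of $d\times k$ matrices with $\norm{h_t}\le1$. It is \emph{active} in round $t$ if $h_t\ne0$. A \emph{dictionary} $\calH$ is a family of features, finitely many of which are active in each round. Let $\calH_T$ consist of those active at some time in $[1:T]$. Algorithm~\ref{alg:general} gives each feature its own static learner and adds up the predictions.

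\begin{algorithm}[ht]
\caption{Sparse coding \cite{ZCP23}.\label{alg:general}}
\begin{algorithmic}[1]
\REQUIRE A dictionary $\calH$; for each $h\in\calH$, a copy of \textsc{FreeGrad} on $\R^k$ with parameter $\eps_h>0$.
\FOR{$t=1,2,\ldots$}
\STATE For each active $h$, get the output $y_{t,h}\in\R^k$ of its copy.
\STATE Play $x_t=\sum_{h\text{ active}}h_ty_{t,h}$ and observe $g_t$.
\STATE For each active $h$, pass the gradient $h_t^\top g_t$ to its copy.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Main result}

We use just one property of the static learner.

\begin{lemma}[Static regret \cite{MK20}]\label{lemma:static}
Suppose $\norm{\hat g_t}\le G$ and $\sum_{t=1}^\tau\norm{\hat g_t}^2\le nG^2$, where $n\ge1$. On these gradients, the outputs $y_t$ of \textsc{FreeGrad} with parameter $\eps$ satisfy, for every $c\in\R^k$,
\begin{equation}\label{eq:static}
\sum_{t=1}^\tau\inner{\hat g_t}{y_t-c}\le\eps G+4G\sqrt n\,\norm c\log\Big(e+\frac{6n\norm c}{\eps}\Big).
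\end{equation}
\end{lemma}

Summing over the features gives the general bound.

\begin{theorem}[General dictionary]\label{thm:general}
For each $h\in\calH_T$, take any $c_h\in\R^k$ and any $n_h\ge\max\{1,\sum_{t=1}^T\norm{h_t}^2\}$. Given $u_{1:T}$, let $r_t:=u_t-\sum_{h\in\calH_T}h_tc_h$. Then Algorithm~\ref{alg:general} satisfies
\begin{equation*}
\reg_T(u_{1:T})\le G\sum_{h\in\calH_T}\Big[\eps_h+4\sqrt{n_h}\,\norm{c_h}\log\Big(e+\frac{6n_h\norm{c_h}}{\eps_h}\Big)\Big]+G\sum_{t=1}^T\norm{r_t}.
\end{equation*}
\end{theorem}

With $k=1$, $N$ features, $\eps_h=\eps/N$ and $n_h=\sum_{t\le T}\norm{h_t}^2\ge1$, this is \cite[Theorem~1]{ZCP23}, because $\sqrt{n_h}\,|c_h|$ is the Euclidean norm of the component $(h_tc_h)_{t\le T}$.

\section{The Haar OLR algorithm}

We now turn to the new proof. Section~\ref{subsection:haar} describes the anytime algorithm through a single dictionary, and Section~\ref{subsection:haar_main} states the bounds and the inequality behind them.

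\subsection{Haar wavelets on the half-line}\label{subsection:haar}

Partition the positive integers into \emph{blocks} $B_m:=[2^m-1:2^{m+1}-2]$ of length $2^m$, for $m\ge1$. Block $B_m$ carries the following scalar sequences.
\begin{itemize}
\item The indicator $\one_{B_m}$.
\item The \emph{wavelets}. For each $n\in\{2,4,\ldots,2^m\}$, cut $B_m$ into consecutive intervals of length $n$. Each interval has one wavelet, equal to $1$ on its first half, $-1$ on its second half, and $0$ elsewhere.
\end{itemize}
These $2^m$ sequences are the usual orthogonal Haar basis of $\R^{B_m}$. Let $\calH$ be their union over all blocks, and let the \emph{length} $n_h$ be the size of the support of $h$.

\emph{Haar OLR} is Algorithm~\ref{alg:general} on this dictionary, with $k=d$, each scalar $h_t$ acting as $h_tI_d$, and $\eps_h=2^{-m}$ on block $B_m$. Every block has its own learners, so this is exactly the anytime algorithm of \cite[Appendix~D.1]{ZCP23}, doubling trick included. A round in $B_m$ has $m+1$ active features and costs $O(dm)$ time.

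\subsection{Main result}\label{subsection:haar_main}

Let $L:=\log\big(e+6M(T+1)^2\big)$. The next two theorems are Eq.~\eqref{eq:target} with explicit constants.

\begin{theorem}[Switching regret]\label{thm:switching}
For every $T\ge1$ and $u_1,\ldots,u_T\in\R^d$, Haar OLR satisfies
\begin{equation*}
\reg_T(u_{1:T})\le G\log_2(T+1)+80\,GL\Big(\norm{\bar u}\sqrt T+\sqrt{2K\bar E}\Big).
\end{equation*}
\end{theorem}

\begin{theorem}[Path length bound]\label{thm:path}
For every $T\ge1$ and $u_1,\ldots,u_T\in\R^d$, Haar OLR satisfies
\begin{equation*}
\reg_T(u_{1:T})\le G\log_2(T+1)+80\,GL\Big(\norm{\bar u}\sqrt T+\sqrt{P\bar S}\Big).
\end{equation*}
\end{theorem}

Both come from a statement that mentions no horizon. For a finitely supported sequence $w=(w_t)_{t\ge1}$ in $\R^d$, write $\inner hw:=\sum_th_tw_t\in\R^d$ and define
\begin{equation*}
\norm w_\calH:=\sum_{h\in\calH}\frac{\norm{\inner hw}}{\sqrt{n_h}},\qquad
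S(w):=\sum_{t\ge1}\norm{w_t},\qquad
V(w):=\sum_{t\ge1}\norm{w_{t+1}-w_t}.
\end{equation*}
Since $\inner hw$ is linear in $w$, the \emph{coefficient norm} $\norm\cdot_\calH$ satisfies the triangle inequality. The \emph{total variation} $V(w)$ includes the final drop to zero, so $\max_t\norm{w_t}\le V(w)$.

\begin{lemma}[Interpolation]\label{lemma:key}
Every finitely supported $w$ satisfies $\norm w_\calH\le14\sqrt{S(w)V(w)}$.
\end{lemma}

\paragraph{Proof sketch} The features of length $n$ contribute at most $2\min\{S(w)/\sqrt n,\,V(w)\sqrt n\}$ to $\norm w_\calH$. Over dyadic $n$, this decays geometrically on both sides of $n=S(w)/V(w)$, which gives the lemma. By Theorem~\ref{thm:general}, the regret is controlled by $\norm u_\calH$, where $u$ is the comparator extended by zero. Hence, for \emph{any} splitting $u=\sum_iw^{(i)}$ into finitely many finitely supported sequences,
\begin{equation}\label{eq:split}
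\reg_T(u_{1:T})\le G\log_2(T+1)+56\,GL\sum_i\sqrt{S(w^{(i)})V(w^{(i)})}.
\end{equation}
Theorems~\ref{thm:switching} and~\ref{thm:path} are two choices of the splitting. Appendix~\ref{section:detail_haar} gives the complete proofs.

\medskip
Other splittings can improve on both theorems.

\begin{example}[An outlier on a trend]
Let $d=1$ and $u_t=t/T$, and add $\sqrt T$ in a single round. Then $P=\Theta(\sqrt T)$, while $K$, $\bar S$ and $\bar E$ are all $\Theta(T)$, so Eq.~\eqref{eq:target} gives $\tilde O(T^{3/4})$. Taken separately, the trend and the outlier each have $S(w)V(w)\le2T$. Eq.~\eqref{eq:split} therefore gives $\tilde O(\sqrt T)$.
\end{example}

\section{Conclusion}

The static, switching and path length terms in the regret of Haar OLR are three applications of one interpolation inequality. Because the inequality holds on the whole half-line, the restarts need no analysis of their own. We leave open whether the remaining factor $L$, which comes from the static subroutine, can be reduced, and whether higher order wavelets admit an equally short treatment.

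\section*{Appendix}
\appendix

\paragraph{Organization} Appendix~\ref{section:detail_general} proves the known reduction. Appendix~\ref{section:detail_haar} is the entire wavelet analysis. Appendix~\ref{section:elementary} is optional and gives a self-contained substitute for \textsc{FreeGrad}.

\section{Detail on the general reduction}\label{section:detail_general}

\textsc{FreeGrad} with parameter $\eps$ maintains $s_t=\sum_{i\le t}\hat g_i$ and $q_t=G^2+\sum_{i\le t}\norm{\hat g_i}^2$, and outputs
\begin{equation*}
y_{t+1}=-\eps s_t\,\frac{G^2(2q_t+G\norm{s_t})}{2(q_t+G\norm{s_t})^2\sqrt{q_t}}\exp\Big(\frac{\norm{s_t}^2}{2q_t+2G\norm{s_t}}\Big).
\end{equation*}
If all $\norm{\hat g_t}\le G$, then for every $\tau$ and $c$,
\begin{equation}\label{eq:freegrad}
\sum_{t=1}^\tau\inner{\hat g_t}{y_t-c}\le\eps G+\max\bigg\{2\norm c\sqrt{q_\tau\log_+\frac{2\norm cq_\tau}{\eps G^2}},\ 4G\norm c\log_+\frac{4\norm c\sqrt{q_\tau}}{\eps G}\bigg\}.
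\end{equation}
For $\eps=1$, this is \cite[Theorem~6]{MK20} with all hints equal to $G$. For general $\eps$, apply that case to $c/\eps$ and multiply by $\eps$.

\begin{proof}[Proof of Lemma~\ref{lemma:static}]
We have $q_\tau\le2nG^2$, so both logarithms in Eq.~\eqref{eq:freegrad} are at most $\Lambda:=\log(e+6n\norm c/\eps)$. Since $n,\Lambda\ge1$, both entries of the maximum are at most $4G\sqrt n\,\norm c\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
By convexity and the definitions of $x_t$ and $r_t$,
\begin{equation*}
\sum_{t=1}^T\big[l_t(x_t)-l_t(u_t)\big]\le\sum_{t=1}^T\inner{g_t}{x_t-u_t}
=\sum_{h\in\calH_T}\ \sum_{t\le T:\,h_t\ne0}\inner{h_t^\top g_t}{y_{t,h}-c_h}-\sum_{t=1}^T\inner{g_t}{r_t}.
\end{equation*}
As $\norm{h_t^\top g_t}\le G\norm{h_t}$, Lemma~\ref{lemma:static} applies to each inner sum with $n=n_h$. Finally, $-\inner{g_t}{r_t}\le G\norm{r_t}$.
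\end{proof}

For a fixed environment, one may instead take $n_h=\max\{1,\sum_{t\le T}\norm{h_t^\top g_t}^2/G^2\}$ and keep the residual term as it stands. This gives the gradient adaptive form in \cite[Appendix~C]{ZCP23}.

\section{Detail on the wavelet analysis}\label{section:detail_haar}

\subsection{The interpolation inequality}

\begin{proof}[Proof of Lemma~\ref{lemma:key}]
We may assume $w\ne0$, so that $S(w),V(w)>0$. Fix $n\in\{2,4,8,\ldots\}$ and let
\begin{equation*}
A_n:=\sum_{h:\,n_h=n}\norm{\inner hw}.
\end{equation*}
Across all blocks, the features of length $n$ are one block indicator and a family of wavelets with disjoint supports. Each round lies in at most two of these supports, so
\begin{equation*}
A_n\le2S(w).
\end{equation*}
For a wavelet with support $I$, the vector $\inner hw$ is the sum of $w_t-w_{t+n/2}$ over the $n/2$ rounds $t$ in the first half of $I$. Each difference has norm at most the path length of $w$ inside $I$. Over disjoint intervals $I$, these path lengths add up to at most $V(w)$. The indicator contributes at most $n\max_t\norm{w_t}\le nV(w)$. Hence
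\begin{equation*}
A_n\le\tfrac n2V(w)+nV(w)\le2nV(w).
\end{equation*}
Use the second bound for $n\le n_*:=S(w)/V(w)$ and the first for $n>n_*$. Since $n$ runs over powers of two, both sums are geometric:
\begin{equation*}
\norm w_\calH=\sum_n\frac{A_n}{\sqrt n}\le2V(w)\sum_{n\le n_*}\sqrt n+2S(w)\sum_{n>n_*}\frac1{\sqrt n}
\le\frac{4\sqrt{S(w)V(w)}}{1-2^{-1/2}}\le14\sqrt{S(w)V(w)}.\qedhere
\end{equation*}
\end{proof}

\subsection{Switching and path length bounds}

\begin{proof}[Proof of Eq.~\eqref{eq:split} and Theorems~\ref{thm:switching} and~\ref{thm:path}]
Set $u_t=0$ for $t>T$.

\medskip\noindent\textbf{Step 1: any splitting.}
Apply Theorem~\ref{thm:general} with $c_h=\inner hu/n_h$. The residual is zero, because the features form an orthogonal basis on each block and $c_h=0$ for $h\notin\calH_T$. A block $B_m$ meets $[1:T]$ only if $2^m\le T+1$, and its parameters $\eps_h$ sum to $1$. Its features have $n_h\le1/\eps_h\le T+1$ and $\norm{c_h}\le M$, so every logarithm in Theorem~\ref{thm:general} is at most $L$. Therefore
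\begin{equation*}
\reg_T(u_{1:T})\le G\log_2(T+1)+4GL\norm u_\calH.
\end{equation*}
The triangle inequality and Lemma~\ref{lemma:key} now give Eq.~\eqref{eq:split}.

Call $\sqrt{S(w)V(w)}$ the \emph{cost} of a piece $w$. For an interval $J$ and $v\in\R^d$, we have $S(v\one_J)=|J|\norm v$ and $V(v\one_J)\le2\norm v$, so $v\one_J$ costs at most $\norm v\sqrt{2|J|}$. Write
\begin{equation*}
u=\bar u\one_{[1:T]}+z.
\end{equation*}
The first piece costs at most $\sqrt2\,\norm{\bar u}\sqrt T$.

\medskip\noindent\textbf{Step 2: cut $z$ at the switches.}
If $K=0$, then $z=0$. Otherwise $z=\sum_{i=0}^Kv_i\one_{J_i}$, where the intervals $J_i$ partition $[1:T]$ and $\sum_i|J_i|\norm{v_i}^2=\bar E$. By Cauchy--Schwarz, these pieces cost at most
\begin{equation*}
\sum_{i=0}^K\norm{v_i}\sqrt{2|J_i|}\le\sqrt{2(K+1)\bar E}\le\sqrt2\,\sqrt{2K\bar E}.
\end{equation*}
Since $56\sqrt2<80$, Eq.~\eqref{eq:split} gives Theorem~\ref{thm:switching}.

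\medskip\noindent\textbf{Step 3: keep $z$ whole.}
We have $S(z)=\bar S$ and $V(z)=P+\norm{u_T-\bar u}$. Each of $u_1,\ldots,u_T$ lies within distance $P$ of $u_T$, and so does their average. Thus $z$ costs at most $\sqrt2\,\sqrt{P\bar S}$, and Eq.~\eqref{eq:split} gives Theorem~\ref{thm:path}.
\end{proof}

\section{An elementary static subroutine}\label{section:elementary}

In Haar OLR, the learner for $h$ runs for at most $n_h$ rounds, a number known in advance. It therefore suffices to have Eq.~\eqref{eq:static} for a known $n$ and all $\tau\le n$. The following learner, in the style of the exponential potentials of \cite{MA13,MO14}, achieves this. With it in place of \textsc{FreeGrad}, Theorems~\ref{thm:switching} and~\ref{thm:path} hold as stated and rely on no outside result.

Let $\eta=n^{-1/2}$ and $a_t=-(\eta/G)\sum_{i\le t}\hat g_i$. Choose a unit vector $\nu_t$ with $a_{t-1}=\norm{a_{t-1}}\nu_t$, and output
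\begin{equation*}
y_t=\eps\,\frac{\sinh\eta\,\sinh\norm{a_{t-1}}}{(\cosh\eta)^t}\,\nu_t.
\end{equation*}

\begin{lemma}
If all $\norm{\hat g_t}\le G$, these outputs satisfy Eq.~\eqref{eq:static} for every $\tau\le n$ and every $c$.
\end{lemma}

\begin{proof}
Put $r=\norm{a_{t-1}}$ and $\rho=-\inner{\hat g_t}{\nu_t}/G\in[-1,1]$. Then
\begin{equation*}
\norm{a_t}^2\le r^2+2\rho r\eta+\eta^2=\tfrac{1+\rho}2(r+\eta)^2+\tfrac{1-\rho}2(r-\eta)^2.
\end{equation*}
The function $\cosh\sqrt x=\sum_jx^j/(2j)!$ is increasing and convex on $[0,\infty)$, so
\begin{equation*}
\cosh\norm{a_t}\le\cosh r\cosh\eta+\rho\sinh r\sinh\eta.
\end{equation*}
With $\Phi_t:=\eps G\cosh\norm{a_t}/(\cosh\eta)^t$, this reads $\inner{\hat g_t}{y_t}\le\Phi_{t-1}-\Phi_t$. Also $(\cosh\eta)^\tau\le e^{\tau\eta^2/2}<2$, so $\Phi_\tau\ge\eps Ge^{\norm{a_\tau}}/4$. Telescoping, with $b=\sqrt n\,\norm c$,
\begin{equation*}
\sum_{t=1}^\tau\inner{\hat g_t}{y_t-c}\le\eps G+G\Big(b\norm{a_\tau}-\frac\eps4e^{\norm{a_\tau}}\Big)\le\eps G+Gb\log_+\frac{4b}{\eps}.
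\end{equation*}
The last step is trivial for $b=0$, and otherwise uses $\max_x(bx-\frac\eps4e^x)=b\log\frac{4b}\eps-b$. The final expression is at most the right side of Eq.~\eqref{eq:static}.
\end{proof}

\end{document}
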